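# A Short Proof of the Tight Bound for Oblivious Integral Routing with Power Cost

Claude

*Autonomous unpublished manuscript*

## Highlights

- A self-contained proof of the upper bound for oblivious integral routing in undirected networks, without decomposition trees.
- For constant $\alpha>1$, a competitive ratio of $O(|E|^{(\alpha-1)/(\alpha+1)})$, which matches the known lower bound.
- One algorithm for all cost exponents in $[1,\alpha]$ and all demand sizes.

**Abstract**

Let $G(V,E)$ be an undirected network and let $\alpha>1$ be a constant. In minimum power-cost routing, each request takes one path, and an edge with load $l_e$ costs $(l_e)^\alpha$. Shi, Zhang, Wu and Liu gave a randomized oblivious algorithm with competitive ratio $O(|E|^{\frac{\alpha-1}{\alpha+1}}\log^{\frac{2\alpha}{\alpha+1}}|V|\cdot\log^{\alpha-1}D)$, where $D$ is the largest demand. They also proved a lower bound of $\Omega(|E|^{\frac{\alpha-1}{\alpha+1}})$.

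We give a short, self-contained proof of a stronger upper bound. Sampling paths from a suitable mixture of electrical flows gives expected cost $O(|E|^{\frac{\alpha-1}{\alpha+1}})$ times the optimum, with a constant that depends only on $\alpha$. The same mixture works for every cost exponent in $[1,\alpha]$. The main step is a weighted inequality for electrical flows, proved by removing the nodes one at a time.

*Keywords:* Oblivious Routing, Integral Routing, Competitive Ratio, Electrical Flow

## 1. Introduction

An instance of the minimum power-cost routing (MPR) problem consists of an undirected network $G(V,E)$ and a finite set $\mathcal R$ of requests. Request $R_k$ has endpoints $s_k,t_k$ and a demand $d_k>0$, all of which must travel along one path. The load $l_e$ is the total demand crossing edge $e$, and the cost with exponent $p\ge1$ is $\|\vec l\,\|_p^p=\sum_e(l_e)^p$. We denote the least possible cost by $\mathrm{OPT}^p(\mathcal R)$. Superlinear costs of this kind model the energy used by speed-scalable network devices.

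A *randomized oblivious integral* algorithm fixes, for each node pair $\{s,t\}$, the distribution of a random $s$–$t$ path $P_{s,t}$. It does so without seeing $\mathcal R$, and each request then draws its path from the distribution for its endpoints. The *competitive ratio* is the supremum over $\mathcal R$ of $\mathbb E\|\vec l\,\|_p^p/\mathrm{OPT}^p(\mathcal R)$.

We assume that $G$ is connected, since components can be treated separately. Throughout, $\alpha>1$ is a constant and
$$n=|V|,\qquad m=|E|,\qquad \theta=\frac{\alpha-1}{\alpha+1}.$$

### 1.1. Our Results

The main theorem of Shi, Zhang, Wu and Liu [13] achieves the ratio $O(m^{\theta}\log^{\frac{2\alpha}{\alpha+1}}n\cdot\log^{\alpha-1}D)$, where $D=\max_kd_k$ and all demands are at least 1. We prove the bound with both logarithmic factors removed.

**Theorem 1.** *For every $\alpha>1$ there is a constant $K_\alpha$ with the following property. Every connected undirected network with $m$ edges has a randomized oblivious integral algorithm such that, for all $p\in[1,\alpha]$ and all $\mathcal R$,*
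$$\mathbb E\|\vec l\,\|_p^p\le K_\alpha\, m^{\theta}\,\mathrm{OPT}^p(\mathcal R).$$
*Its path distributions are computed deterministically, with polynomially many arithmetic operations and real powers.*

This also covers the function-oblivious guarantee of [13, Theorem 3]. The constant $K_\alpha$ is explicit but not optimized, and it grows without bound as $\alpha\to1$. The exponent of $m$ is best possible:

**Theorem 2** ([13]). *For fixed $\alpha>1$ and all large $m$, there is a network with $m$ edges on which every randomized oblivious integral algorithm has competitive ratio $\Omega(m^\theta)$ for the exponent $p=\alpha$.*

Our algorithm differs from ROI-Routing, the algorithm of [13]. In Section 7.1 we also derive the bound for ROI-Routing itself, without the factor $\log^{\alpha-1}D$, from the norm condition that defines it.

The proof of Theorem 1 occupies Sections 2 and 4–6. It uses only basic linear algebra, flow decomposition, the maximum principle on graphs, and the inequalities of Hölder, Jensen and Young.

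### 1.2. Related Works

The proof in [13] starts from a mixture of decomposition trees whose routing matrix has a prescribed induced norm of order $\log n$. That mixture comes from Englert and Räcke [3] and Bhaskara and Vijayaraghavan [2], who build on [4, 10]. The proof then splits the demands into dyadic classes and compares each class with a Poisson variable.

Electrical flows were studied as oblivious routings in [8, 9]. Schild, Rao and Srivastava [12] showed that the entrywise absolute value of the projection $\Pi$ of Section 4 has spectral norm $O(\log^2n)$. This is known as *localization*. Gurel-Gurevich, Nachmias and Sachdeva [7] improved the bound to $2\ln n$.

Goranci, Henzinger, Räcke, Sachdeva and Sricharan [5] combined localization with multiplicative weights [1] to route with low congestion. Recently, Goranci, Henzinger, Räcke and Sricharan [6] showed that for each $L_p$-norm a single electrical network is $O(\log n)$-competitive. Inserting their network into [13, Section 7] is the shortest earlier route to the main theorem of [13] that we know. It needs the theorem of [7], the Perron–Frobenius theorem and Brouwer's theorem. It also keeps the logarithmic factors and gives no efficient construction.

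We invoke none of these routing or localization theorems, but we borrow several ideas:

- Node elimination followed by the Cauchy–Schwarz inequality is the method of [12].
- Multiplicative weights mixed with the uniform distribution is the method of [5], and conductances that are powers of a probability vector appear in [5, 6].
- Lemma 3 is a form of Rosenthal's inequality [11], and Lemma 8 is Schur's test.
- Lemma 4 sharpens the reduction in [13, Theorem 29].

To our knowledge, Lemma 5 and the tight upper bound are new. The simplification comes from the fact that MPR does not need the spectral norm. It needs only a weighted estimate in which edges of small weight are discounted, and for this estimate node elimination produces a convergent series. The level-set decomposition of [12] is replaced by testing a harmonic function against a power of itself, a standard device in elliptic regularity theory.

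### 1.3. Organization

Section 2 proves a moment inequality, and Section 3 recalls the lower bound. Section 4 describes the algorithm. Section 5 bounds its competitive ratio by two induced norms, which Section 6 estimates. Section 7 treats ROI-Routing and implementation, and Section 8 concludes.

## 2. Probabilistic Tools

One inequality handles demands of all sizes together.

**Lemma 3.** *Let $X$ be a finite sum of independent, bounded, non-negative random variables $X_k$. For $p\ge1$,*
$$\mathbb E X^p\le p^p\sum_k\mathbb EX_k^p+(3\,\mathbb EX)^p .$$

*Proof.* The case $p=1$ is trivial, so let $p>1$. For $x,y\ge0$, either $x+y\le px$ or $x+y\le\frac p{p-1}y$. Since $(\frac p{p-1})^{p-1}<3$, we get $(x+y)^{p-1}\le(px)^{p-1}+3y^{p-1}$. Apply this to the independent variables $X_k$ and $X-X_k$, and use $X-X_k\le X$:
$$\mathbb EX^p=\sum_k\mathbb E[X_kX^{p-1}]\le p^{p-1}\sum_k\mathbb EX_k^p+3\,\mathbb EX\cdot\mathbb EX^{p-1}.$$
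By Young's inequality, the last term is at most $\frac1p(3\,\mathbb EX)^p+\frac{p-1}p\,\mathbb EX^p$. Rearranging gives the lemma. □

## 3. Lower Bound on Competitive Ratio

We recall the argument of [13]. It is not used in the proof of Theorem 1.

*Proof of Theorem 2.* Join nodes $u,v$ by one edge and by $\Delta=\lfloor(m-1)/\tau\rfloor$ internally disjoint paths of length $\tau=\lceil m^\theta\rceil$. Add pendant edges until there are $m$ edges.

If the algorithm uses the edge $uv$ with probability at most $1/2$, a single unit request between $u$ and $v$ gives a ratio of at least $\tau/2$. Otherwise, take $\Delta$ such requests. Their expected cost is at least $(\Delta/2)^\alpha$ by Jensen's inequality, while the optimum is at most $\Delta\tau$. Since $(1-\theta)(\alpha-1)=2\theta$, the ratio is again $\Omega(m^\theta)$. □

## 4. Algorithm Description

Orient the edges arbitrarily, and let $B$ be the signed $E\times V$ incidence matrix. For positive conductances $c_e$, put $C=\operatorname{diag}(c)$ and $L=B^{\rm tr}CB$. The unit current from $s$ to $t$ is
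$$I_{s,t}=CBL^+(\delta_s-\delta_t),$$
where $L^+$ is the pseudoinverse and $\delta_s$ is the indicator vector of $s$.

Current runs from higher to lower potential, so $I_{s,t}$ is acyclic. It is therefore a convex combination of at most $m$ simple paths that follow its direction. A path drawn from this combination contains edge $f$ with probability $|I_{s,t}(f)|$.

Let $M$ be the entrywise absolute value of $CBL^+B^{\rm tr}$. If $Q$ is any $s$–$t$ path, then $\delta_s-\delta_t$ is a signed sum of the columns of $B^{\rm tr}$ indexed by $Q$. Hence
$$|I_{s,t}(f)|\le\sum_{e\in Q}M(f,e).\tag{1}$$
The symmetric matrix $\Pi=C^{1/2}BL^+B^{\rm tr}C^{1/2}$ is the orthogonal projection onto the $(n-1)$-dimensional space $\{C^{1/2}Bh:h\in\mathbb R^V\}$, and
$$M(f,e)=\sqrt{c_f/c_e}\;|\Pi(f,e)|.\tag{2}$$

Put $\Lambda=(2m)^\theta$ and $\kappa=36\alpha^2/\theta^2$. Call a probability vector $a$ on $E$ *admissible* if every $a_e\ge1/(2m)$. With such a vector we associate the conductances and ratios
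$$c_e=a_e^{1-2\theta},\qquad r(f,e)=(\Lambda a_f/a_e)^{1/\alpha},$$
and the *penalties*
$$g(e)=\sum_f\frac{M(e,f)}{r(e,f)}+\frac1\Lambda\sum_fM(f,e)\bigl(1+r(f,e)^{\alpha-1}\bigr).\tag{3}$$
The first sum measures the traffic that $e$ receives. The second measures how far traffic between the endpoints of $e$ spreads.

The algorithm has two phases.

1. **Precomputation Phase.** Let $T=m\lceil\log_2(2m)\rceil$ and $w_1\equiv1$. For $i=1,\dots,T$, form the admissible vector
$$a_i(e)=\frac12\Bigl(\frac{w_i(e)}{\|w_i\|_1}+\frac1m\Bigr).$$
Compute the associated $c_i,M_i,r_i,g_i$, and set
$$w_{i+1}(e)=w_i(e)\Bigl(1+\frac{g_i(e)}{2m\kappa}\Bigr).$$
For each $i$ and each node pair, store a path decomposition of the unit current with conductances $c_i$.

2. **Sampling Phase.** Independently for each request, choose $i$ uniformly from $\{1,\dots,T\}$, and draw a path from the $i$-th decomposition for its endpoints.

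The first phase takes polynomially many operations. We write $\overline M=\frac1T\sum_iM_i$.

## 5. Randomized Path Selection

We say that a non-negative $E\times E$ matrix $A$ *covers* an algorithm if
$$\Pr[f\in P_{s,t}]\le\sum_{e\in Q}A(f,e)$$
for every pair $\{s,t\}$, every $s$–$t$ path $Q$ and every edge $f$. By (1), $\overline M$ covers our algorithm.

Let $\|A\|_p$ denote the induced $p$-norm. In particular, $\|A\|_1$ is the largest column sum.

**Lemma 4.** *Suppose that an oblivious integral algorithm draws its paths independently and is covered by $A$. For every $p\ge1$, its competitive ratio is at most $p^p\|A\|_1+3^p\|A\|_p^p$.*

*Proof.* Let $Q_k$ be the paths of an optimal solution, with load vector $x$. Let $X_{k,f}\in\{0,d_k\}$ be the load that the algorithm places on $f$ for request $R_k$. Then
$$\mathbb E\,l_f\le\sum_kd_k\sum_{e\in Q_k}A(f,e)=(Ax)_f,$$
and
$$\sum_{f,k}\mathbb EX_{k,f}^p\le\|A\|_1\sum_kd_k^p|Q_k|=\|A\|_1\sum_e\sum_{k:\,e\in Q_k}d_k^p\le\|A\|_1\|x\|_p^p.$$
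Apply Lemma 3 to each $l_f=\sum_kX_{k,f}$ and sum over $f$. □

## 6. Minimizing Induced Norms

### 6.1. A Weighted Localization Inequality

**Lemma 5.** *For all positive conductances on a connected network, every probability vector $a$ on $E$, and $0<\gamma\le1$,*
$$\sum_{f,e}a_f^{1/2+\gamma}\,a_e^{1/2}\,|\Pi(f,e)|\le\frac{12}{\gamma^2}.$$

*Proof.* For functions $h,h'$ on $V$, write
$$\mathcal E(h,h')=\sum_ec_e(Bh)_e(Bh')_e=\sum_v(Lh)(v)\,h'(v).$$
We call $h$ *harmonic off $S$* if $Lh$ vanishes outside $S$. The second expression shows that
$$\mathcal E(h,h')=0\quad\text{if $h$ is harmonic off $S$ and $h'$ vanishes on $S$.}\tag{4}$$
For $e=uv$, write $\hat h(e)=h(u)+h(v)$.

*Choosing a basis.* We remove nodes one at a time, obtaining sets $V=S_n\supset\dots\supset S_1$ with $|S_j|=j$. Suppose that $S_j$ is given and $j\ge2$. For $s\in S_j$, let $h^s$ be the function that is harmonic off $S_j$, equals 1 at $s$, and equals 0 on the rest of $S_j$. By the maximum principle, these $j$ functions are non-negative and sum to 1. Hence one of them, which we call $h_j$, satisfies
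$$\sum_ea_e\hat h_j(e)\le 2/j.\tag{5}$$
Remove the corresponding node $s_j$ from $S_j$ to obtain $S_{j-1}$.

If $j<j'$, then $h_{j'}$ vanishes on $S_j$, so $\mathcal E(h_j,h_{j'})=0$ by (4). No $h_j$ is constant. The $n-1$ vectors
$$\psi_j=C^{1/2}Bh_j\big/\sqrt{\mathcal E(h_j,h_j)},\qquad j=2,\dots,n,$$
are therefore an orthonormal basis of the range of $\Pi$. Thus $\Pi=\sum_j\psi_j\psi_j^{\rm tr}$.

*Each $\psi_j$ is supported on light edges.* If $\psi_j(f)\ne0$, then $f$ has an endpoint outside $S_{j-1}$. That endpoint is $s_{j'}$ for some $j'\ge j$, so $\hat h_{j'}(f)\ge1$. By (5),
$$\psi_j(f)\ne0\ \Longrightarrow\ a_f\le2/j'\le2/j.\tag{6}$$

*Each $\psi_j$ has small weighted length.* Put $\varepsilon=\gamma/2$ and $h=h_j$. For $x>y\ge0$, concavity gives $x^\varepsilon-y^\varepsilon\ge\varepsilon x^{\varepsilon-1}(x-y)$. Hence, on every edge,
$$(Bh)_e^2\le\varepsilon^{-1}\,\hat h(e)^{1-\varepsilon}\,(Bh)_e\,(Bh^\varepsilon)_e,$$
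where $h^\varepsilon$ is the pointwise power. The Cauchy–Schwarz inequality now gives
$$\Bigl(\sum_e\sqrt{a_ec_e}\,|(Bh)_e|\Bigr)^2\le\frac1\varepsilon\Bigl(\sum_ea_e\hat h(e)^{1-\varepsilon}\Bigr)\,\mathcal E(h,h^\varepsilon).$$
By Jensen's inequality and (5), the sum on the right is at most $(2/j)^{1-\varepsilon}$. Moreover, $h$ takes only the values 0 and 1 on $S_j$, so $h^\varepsilon-h$ vanishes there. By (4), $\mathcal E(h,h^\varepsilon)=\mathcal E(h,h)$. Therefore
$$\Bigl(\sum_e\sqrt{a_e}\,|\psi_j(e)|\Bigr)^2\le\frac1\varepsilon\Bigl(\frac2j\Bigr)^{1-\varepsilon}.\tag{7}$$

*Summing.* We have $|\Pi(f,e)|\le\sum_j|\psi_j(f)||\psi_j(e)|$. By (6) and (7), the sum in the lemma is at most
$$\sum_{j=2}^n\Bigl(\frac2j\Bigr)^{\gamma}\Bigl(\sum_e\sqrt{a_e}\,|\psi_j(e)|\Bigr)^2\le\frac2\gamma\sum_{j\ge2}\Bigl(\frac2j\Bigr)^{1+\gamma/2}\le\frac2\gamma\cdot2^{3/2}\cdot\frac2\gamma\le\frac{12}{\gamma^2}.\qquad\square$$

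### 6.2. From Penalties to Norms

In a single round, the penalties are small on average over the edges.

**Lemma 6.** *For every admissible $a$, we have $\sum_ea_eg(e)\le\kappa$.*

*Proof.* Let $F(\gamma)=\sum_{f,e}a_f^{1/2+\gamma}a_e^{1/2-\gamma}|\Pi(f,e)|$. Since $\Pi$ is symmetric, $F(-\gamma)=F(\gamma)$. Since $a_e\ge1/(2m)$, Lemma 5 gives $F(\gamma)\le12(2m)^\gamma/\gamma^2$ for $0<\gamma\le1$.

By (2), $M(f,e)=(a_f/a_e)^{1/2-\theta}|\Pi(f,e)|$. Substitute this into (3) and use $1-\frac1\alpha-\theta=\frac\theta\alpha$:
$$\begin{aligned}
\sum_ea_eg(e)&=\frac1\Lambda\sum_{f,e}a_eM(f,e)+\frac2{\Lambda^{1/\alpha}}\sum_{f,e}a_f^{1-1/\alpha}a_e^{1/\alpha}M(f,e)\\
&=\frac{F(-\theta)}{(2m)^\theta}+\frac{2F(\theta/\alpha)}{(2m)^{\theta/\alpha}}\;\le\;\frac{12+24\alpha^2}{\theta^2}\;\le\;\kappa.\qquad\square
\end{aligned}$$

Averaged over the rounds, the penalties are small on every edge.

**Lemma 7.** *For every edge $e$, we have $\frac1T\sum_ig_i(e)\le6\kappa$.*

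*Proof.* Since $a_i(e)\ge1/(2m)$, Lemma 6 gives $g_i(e)\le2m\kappa$. Since $w_i\le2\|w_i\|_1a_i$, it also gives $\|w_{i+1}\|_1\le(1+\frac1m)\|w_i\|_1$. Using $2^x\le1+x\le4^x$ on $[0,1]$, we obtain
$$2^{\sum_ig_i(e)/(2m\kappa)}\le w_{T+1}(e)\le m\,4^{T/m}\le2^{3T/m}.$$
Take logarithms. □

**Lemma 8.** *For every $p\in[1,\alpha]$, we have $\|\overline M\|_p^p\le(6\kappa)^p\Lambda$.*

*Proof.* As $\overline M$ is non-negative, it suffices to consider vectors $x\ge0$. Hölder's inequality over the pairs $(i,e)$ gives
$$(\overline Mx)_f^p\le\Bigl(\frac1T\sum_{i,e}\frac{M_i(f,e)}{r_i(f,e)}\Bigr)^{p-1}\cdot\frac1T\sum_{i,e}M_i(f,e)\,r_i(f,e)^{p-1}x_e^p.$$
By (3) and Lemma 7, the first factor is at most $(6\kappa)^{p-1}$. In the second factor, use $r^{p-1}\le1+r^{\alpha-1}$ and sum over $f$. By (3) and Lemma 7 again, the result is at most $6\kappa\Lambda\|x\|_p^p$. □

*Proof of Theorem 1.* Apply Lemma 4 with $A=\overline M$, and Lemma 8 with the exponents 1 and $p$. The competitive ratio is at most
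$$\bigl(6\kappa\,p^p+(18\kappa)^p\bigr)(2m)^\theta\le K_\alpha m^\theta,\qquad K_\alpha=2\bigl(6\kappa\,\alpha^\alpha+(18\kappa)^\alpha\bigr).\qquad\square$$

## 7. Extension and Application

### 7.1. The Bound for ROI-Routing

ROI-Routing draws a decomposition tree independently for each request and follows the route given by that tree. We erase any loops from the route. Let $A(f,e)$ be the expected number of times that the tree route between the endpoints of $e$ uses $f$.

The algorithm is specified by the requirement $\|A\|_\chi\le\rho$, where $\rho=c_0\log_2n$ and $c_0\ge1$ is an absolute constant [13, Eqs. (6) and (7)]. If $m>\rho^\alpha$, then $\chi\in(1,\alpha)$ is determined by $m^{1/\chi}=m^{1-\theta}\rho^{-\theta}$. Otherwise $\chi=\alpha$.

**Corollary 9.** *With any mixture of trees that meets this requirement, ROI-Routing has competitive ratio $O(m^\theta\log^{\frac{2\alpha}{\alpha+1}}n)$ for the exponent $\alpha$.*

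*Proof.* Let $Q$ be an $s$–$t$ path in $G$. The tree path from $s$ to $t$ lies in the union of the tree paths joining the endpoints of the edges of $Q$. Hence $A$ covers the algorithm.

Comparison of norms on $\mathbb R^m$ gives $\|A\|_p\le m^{|1/p-1/\chi|}\rho$. If $m>\rho^\alpha$, both $\|A\|_1$ and $\|A\|_\alpha^\alpha$ are therefore at most $m^\theta\rho^{1+\theta}$, and $1+\theta=\frac{2\alpha}{\alpha+1}$. Otherwise $n-1\le m\le\rho^\alpha$, so $n$, $m$ and both norms are bounded in terms of $\alpha$. Apply Lemma 4. □

Such mixtures of trees are constructed in [2, 3]. Theorem 1 does not need them.

### 7.2. Implementation

**Random bits.** As in [13], $O(\log m)$ random bits per request suffice. Each pair has a distribution on at most $Tm$ paths. Take a table of $N$ cells, where $N$ is the least power of two with $N\ge2Tm$, and give $\lfloor\pi N\rfloor$ cells to a path of probability $\pi$. This fills at least half of the table. Fill the rest by copying distinct filled cells. Drawing a uniform cell at most doubles each probability, so $2\overline M$ covers the resulting algorithm. The bound grows by a factor of at most $2^\alpha$.

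**Finite precision.** Suppose that $\alpha$ is rational. Round each conductance up to a power of two, and replace each penalty by an integer upper bound that exceeds it by at most 2. Lemma 5 holds for arbitrary conductances, so Lemma 6 remains true with $2\kappa$ in place of $\kappa$. With this constant in the update rule, the rest of the proof is unchanged. All stored numbers are then rationals of polynomial length, and the precomputation takes polynomial time.

**The cubic cost.** For $\alpha=3$ we have $\theta=1/2$, so all conductances equal 1 and no reweighting is needed. Sampling paths from the unweighted electrical flow thus attains the optimal ratio $O(\sqrt m)$. This agrees with the lower bound $\Omega(m^{\frac12\max\{1,\alpha-2\}})$ for that scheme, which is announced in [13, Section 1.2] and given by the proof of [13, Theorem 42]. The statement of that theorem has $\alpha-1$ in place of $\alpha-2$, which appears to be a misprint.

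## 8. Conclusion

For constant $\alpha>1$, the best worst-case competitive ratio of randomized oblivious integral routing on undirected networks is $\Theta(|E|^{\frac{\alpha-1}{\alpha+1}})$. The upper bound follows from a moment inequality, a weighted localization inequality and an averaging argument. We have not determined the best dependence of the constant on $\alpha$.
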